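# THE LIMITS OF QUASI-CONCAVITY FOR MULTILINEAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

We wish to decide whether a *multilinear* function of $n\ge 2$ non-negative variables,

$$f(x)=\sum_{S\subseteq\{1,\dots,n\}}c_S\,x^S,\qquad x^S=\prod_{i\in S}x_i, \tag{1.1}$$

is *quasi-concave*, that is, whether all the sets $\{x\ge0: f(x)\ge c\}$ are convex. Arrow and Enthoven [4] proved that the Kuhn-Tucker conditions guarantee a maximum when the maximand and the constraints are differentiable and quasi-concave and the maximand has positive partial derivatives. To recognize such functions, they showed that it is enough for the bordered Hessian determinants to satisfy

$$(-1)^rD_r(x)>0\qquad(r=1,\dots,n) \tag{1.2}$$

at every $x\ge0$. They applied this test to sums of functions of one variable and found a limit to the increasing returns that such a sum can display.

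Their example $x_1x_2$ is of the opposite kind. Each input alone has a constant marginal product, and all increasing returns come from interaction. For this class, the class (1.1), we shall find how far the words "at every $x$" can be weakened and exactly where the limit to increasing returns lies.

Subscripts on functions denote differentiation: $f_i$ with respect to $x_i$, $f_S$ once with respect to each variable in $S$, and $f_v$, $f_{vv}$ in the direction $v$. At a point where $\nabla f\ne0$, call $v$ *tangent* if $f_v=0$. We say that $f$ *passes* there if $f_{vv}\le0$ for all tangent $v$, and *passes strictly* if $f_{vv}<0$ for all tangent $v\neq0$. If the partial derivatives of $f$ are positive, passing strictly is equivalent to (1.2) [10]. Under the same hypothesis, $f$ is quasi-concave on the orthant, or on a box, if and only if it passes at every point there [9].

An example shows the difficulty. Let

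$$f=x_1+x_2+x_3+x_1x_2+x_1x_3+x_2x_3+c\,x_1x_2x_3,\qquad c>0. \tag{1.3}$$

At $(t,0,0)$ the vector $v=(-2-2t,1,1)$ is tangent, and $f_{vv}=2[(c-4)t-3]$. So $f$ is not quasi-concave when $c>4$, but this failure recedes to infinity as $c$ falls to 4.

We therefore enlarge the orthant to the compact cube $[0,\infty]^n$. Its *corner* $S$ is the point with $x_i=\infty$ for $i\in S$ and $x_i=0$ otherwise. Let $\mathcal P$ be the class of functions (1.1) with $c_S>0$ for all non-empty $S$. Our main results are these.

(a) For $n\ge3$, a set of test points certifies quasi-concavity throughout $\mathcal P$ if and only if its closure contains all $2^n-n-1$ corners with $|S|\le n-2$. For each of these corners we construct a function that satisfies (1.2) outside an arbitrarily small neighborhood of it and yet is not quasi-concave (Theorems 1 and 4).

(b) A non-affine function (1.1), with arbitrary real coefficients, is quasi-concave on the orthant if and only if

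$$\sum_{S\ne\emptyset}\binom{n-1}{|S|-1}\,c_S\,x^S x_0^{\,n-|S|} \tag{1.4}$$

is a Lorentzian polynomial in the sense of Brändén and Huh (Theorems 2 and 3). Given the non-zero terms with rational coefficients, this can be decided in polynomial time, whatever the degree.

(c) On the unit cube the same question is coNP-complete, already for multilinear cubics with non-negative coefficients (Theorem 5).

(d) If a non-affine function (1.1) is quasi-concave on the orthant, its marginal return along a ray from the origin is a polynomial whose coefficients are non-negative and log-concave, without internal zeros. Every such sequence arises from some multilinear quasi-concave function (Theorem 6).

Martos [15] and Cottle and Ferland [8] settled the case of quadratic functions on the orthant. For *homogeneous* multilinear functions with non-negative coefficients, quasi-concavity is the same as log-concavity, and (b) reduces to a known consequence of the theory of Brändén and Huh [5] and of Anari, Liu, Oveis Gharan and Vinzant [3]; see [7, Section 2.2]. The closest non-homogeneous result we know is that of Chen, Chen, Chen, Yin and Zhang [6]. They characterize strong *log-concavity* by local matrices like ours, when the sets with $c_S>0$ form a downward closed family.

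Quasi-concavity cannot be reduced to these cases by transforming the values of $f$. Part VI exhibits a quasi-concave member of $\mathcal P$ with no concave increasing transform. Nor can multilinearity simply be dropped. Chin [7], building on [2], proved that recognizing log-concavity, and hence quasi-concavity, is coNP-hard for homogeneous quartics with non-negative coefficients.

## II. SUFFICIENT CONDITIONS FOR QUASI-CONCAVITY

Call a symmetric matrix *hyperbolic* if it has at most one positive eigenvalue. The property survives limits, congruences, passage to principal submatrices, and the lowering of diagonal entries. We use the standard fact that

$$\begin{pmatrix}a&b^T\\ b&A\end{pmatrix}\text{ is hyperbolic}\iff\begin{cases}bb^T/a-A\succeq0,&\text{if }a>0,\\ v^TAv\le0\text{ whenever }b^Tv=0,&\text{if }a=0,\ b\ne0.\end{cases} \tag{2.1}$$

Let $f\in\mathcal P$. Let $\xi\in[0,\infty]^n$ have its infinite coordinates in $S$, and let $y$ be the vector of its other coordinates. We say that $f$ passes (strictly) at $\xi$ if $x^Sf_S$ passes (strictly) at $(1_S,y)$, the point obtained by replacing each $\infty$ by 1.

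This definition behaves well under limits. Suppose that finite points $x^\nu$ tend to $\xi$, and that $f^\nu\to f$ in $\mathcal P$. For $i\in S$ take $x_i^\nu$ as the unit of the $i$th variable, and divide $f^\nu$ by $\prod_{i\in S}x_i^\nu$. These operations do not affect passing. The new functions tend to $x^Sf_S$ coefficient by coefficient, and the new points tend to $(1_S,y)$. The limiting gradient is not zero. Hence:

(2.2) *If each $f^\nu$ passes at $x^\nu$, then $f$ passes at $\xi$. If $f$ passes strictly at $\xi$, then $f^\nu$ passes strictly at $x^\nu$ for all large $\nu$.*

**Theorem 1:** *A function $f\in\mathcal P$ is quasi-concave on the orthant if and only if it passes at every corner. If it passes at one corner and passes strictly at all the others, then it passes strictly at every point of $[0,\infty]^n$ except possibly that corner.*

*Proof:* A quasi-concave $f$ passes at the corners by (2.2).

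For the converse, consider a function $F=tg+h$, where $g$ and $h$ do not involve the variable $t$. Fix the other variables at values where $g>0$. A tangent vector is determined by its components $v$ in those other variables, which are arbitrary. Its $t$-component is $-(tg_v+h_v)/g$. The second derivative of $F$ along this vector is

$$t\Big(g_{vv}-\frac{2g_v^2}{g}\Big)+\Big(h_{vv}-\frac{2g_vh_v}{g}\Big). \tag{2.3}$$

This is affine in $t$. The second bracket is the form to be tested for $F$ at $t=0$. The first is the form to be tested for $tg$ at $t=1$.

Apply this to $F=x^Sf_S$ and $t=x_i$, where $i\notin S$. Then $tg=x^{S+i}f_{S+i}$, where $S+i$ means $S\cup\{i\}$. Thus if $f$ passes at both ends, $x_i=0$ and $x_i=\infty$, of a coordinate segment in $[0,\infty]^n$, it passes between them. It passes strictly between them if, in addition, it passes strictly at one end. Both assertions now follow by induction on the number of coordinates different from $0$ and $\infty$. ∎

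To express the corner conditions in the coefficients we need a calculation. It is a smooth special case of the theory of separable functions in [11].

**Lemma:** *Let $|S|=k\ge1$, and let $g$ be a twice differentiable function of other variables, positive at $y$. Then $x^Sg$ passes (strictly) at $(1_S,y)$ if and only if*

$$Q=\Big(1+\frac1k\Big)\frac{\nabla g\,\nabla g^T}{g}-\nabla^2g \tag{2.4}$$

*is positive semidefinite (definite) at $y$.*

*Proof:* Write a direction as $(u,v)$, with $u$ indexed by $S$. Put $\sigma=\sum u_i$. Tangency means $g\sigma+g_v=0$. The second derivative is then

$$g(\sigma^2-|u|^2)+2\sigma g_v+g_{vv}=-v^TQv-g\sum_{i\in S}(u_i-\sigma/k)^2 .$$

Here $v$ is arbitrary, and so are the deviations $u_i-\sigma/k$, subject to having sum zero. ∎

For any function (1.1), put

$$w_\emptyset=0,\qquad w_S=\frac{c_S}{(|S|-1)!}\quad(S\ne\emptyset),\qquad W_S=\begin{pmatrix}w_S&w_{S+j}\\ w_{S+i}&w_{S+i+j}\end{pmatrix}_{i,j\notin S}, \tag{2.5}$$

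where $w_{S+i+j}$ is read as 0 when $i=j$. The matrix $W_\emptyset$ is the bordered Hessian at the origin. For $f\in\mathcal P$, $g=f_S$ and $y=0$, the matrix (2.4) has entries

$$(k+1)!\,\big(w_{S+i}w_{S+j}/w_S-w_{S+i+j}\big).$$

By (2.1), then, *$f\in\mathcal P$ passes at the corner $S$ if and only if $W_S$ is hyperbolic.*

For $S\ne\emptyset$, a diagonal congruence turns $Q$ into the matrix $M_S$ with unit diagonal and off-diagonal entries

$$1-r_S(i,j),\qquad r_S(i,j)=\frac{w_S\,w_{S+i+j}}{w_{S+i}\,w_{S+j}}. \tag{2.6}$$

In particular, $f$ always passes strictly at the corners with $|S|\ge n-1$. If $m=n-|S|\ge2$ and all the ratios $r_S(i,j)$ equal $r$, the eigenvalues of $M_S$ are

$$r\quad\text{and}\quad m-(m-1)r. \tag{2.7}$$

When coefficients may vanish we need the theory of Lorentzian polynomials. Let $G$ be a form of degree $d\ge2$ with non-negative coefficients. Its *quadratic matrices* are the Hessians of its partial derivatives of order $d-2$. We use the following definition and results.

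(L1) $G$ is *Lorentzian* if it is a limit of forms with all coefficients positive whose quadratic matrices are non-singular and hyperbolic [5, Definition 2.1].

(L2) Equivalently, its quadratic matrices are hyperbolic and its set of exponent vectors has the exchange property: if $\alpha,\beta$ belong to the set and $\alpha_i>\beta_i$, then $\alpha-e_i+e_j$ belongs to it for some $j$ with $\alpha_j<\beta_j$ [5, Theorem 2.25].

(L3) $G$ is Lorentzian if its quadratic matrices are hyperbolic and no partial derivative of order $0,\dots,d-2$ is a sum of two non-zero forms in disjoint sets of variables ([3, Theorem 3.2] with [5, Theorem 2.30]).

(L4) Linear substitutions with non-negative coefficients preserve the Lorentzian property [5, Theorem 2.10].

**Theorem 2:** *Let $G$ be a Lorentzian form of degree $n$ in $x_0,\dots,x_n$. For non-empty $S$, let $w_S/(n-|S|)!$ be its coefficient of $x^Sx_0^{n-|S|}$. Then $\sum_{S\neq\emptyset}(|S|-1)!\,w_S\,x^S$ is quasi-concave on the orthant.*

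*Proof:* Limits of quasi-concave functions are quasi-concave, so by (L1) we may assume all coefficients of $G$ positive. Let $|S|\le n-2$. Differentiate $G$ once in each variable of $S$ and $n-2-|S|$ times in $x_0$. From the resulting quadratic matrix we obtain $W_S$ by deleting the rows and columns of $S$ and lowering some diagonal entries to zero. So $W_S$ is hyperbolic, and Theorem 1 applies. ∎

In particular, $f$ is quasi-concave whenever

$$f^\sharp=\sum_S w_S\,x^S\,\frac{x_0^{\,n-|S|}}{(n-|S|)!} \tag{2.8}$$

is Lorentzian. The form (1.4) is $(n-1)!\,f^\sharp$.

## III. NECESSARY CONDITIONS FOR QUASI-CONCAVITY

We now make no assumption about the signs of the coefficients or about which of them vanish.

**Theorem 3:** *Let $f$ be multilinear, quasi-concave on the orthant, and not affine. Then $c_S\ge0$ for all $S\ne\emptyset$, and $f^\sharp$ is Lorentzian.*

*Proof:* Quasi-concavity is preserved when variables are fixed, set equal to one another, or rescaled, and under limits. The rescaling used for (2.2) therefore shows that $x^Sf_S$ is quasi-concave for every $S$. So are its restrictions $f_S$ and $c_Sx^S$. Recall also that a smooth quasi-concave function passes at every interior point where its gradient is not zero.

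(a) *The signs.* The function $-x_1x_2$ is not quasi-concave. Hence $c_S\ge0$ for $|S|\ge2$. Suppose that the coefficient of $x_i$ is $-b<0$.

If $f_i$ is not constant, choose a minimal non-empty $T$ such that $x^T$ occurs in $f_i$. Set the variables outside $T+i$ to 0, and all but one of those in $T$ to 1. Then $x_if_i$ becomes $s(at-b)$, with $a>0$. At $s=1$, $0<t<b/a$, the vector $(a,\,b-at)$ is tangent. The second derivative along it is $2a^2(b-at)>0$, a contradiction.

If $f_i$ is constant, then $f=-bx_i+h$, where $h$ does not involve $x_i$. Every direction in the variables of $h$ extends to a tangent vector. So $\nabla^2h$ is negative semidefinite. Its diagonal is zero, so it vanishes. This makes $f$ affine, again a contradiction.

(b) *The quadratic matrices.* Apart from zero rows and columns, the non-zero quadratic matrices of $f^\sharp$ are among the $W_S$.

By (a), $\nabla f\ne0$ in the open orthant. The bordered Hessian is hyperbolic there by (2.1), and so is its limit $W_\emptyset$.

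Let $|S|=k\ge1$. If $f_S\equiv0$, then $W_S=0$. Otherwise $f_S>0$ in the open orthant, and the Lemma and (2.1) show that

$$\begin{pmatrix}\frac{k}{k+1}f_S&\nabla f_S^T\\ \nabla f_S&\nabla^2f_S\end{pmatrix}$$

is hyperbolic there. Its limit at the origin is $(k+1)!\,DW_SD$, where $D=\operatorname{diag}(\frac1{k+1},1,\dots,1)$. So $W_S$ is hyperbolic.

(c) *No derivative splits.* A non-zero partial derivative of $f^\sharp$ of order at most $n-2$ has the form

$$E=\sum_{V\cap S=\emptyset,\ |V|\le m}w_{S\cup V}\,x^V\frac{x_0^{\,m-|V|}}{(m-|V|)!},\qquad m\ge2. \tag{3.1}$$

Suppose $E=E'+E''$, where $E'$ and $E''$ are non-zero forms in disjoint variables. We may assume that $x_0$ does not occur in $E'$. Choose a monomial $x^T$ of $E'$, so that $|T|=m$. Choose a monomial $x^Ux_0^{m-r}$ of $E''$ with $r=|U|$ as small as possible. The sets $T$ and $U$ are disjoint.

Let $g=f_S$ if $S\ne\emptyset$, and $g=f-c_\emptyset$ otherwise. Consider a monomial $x^V$ of $g$ with $V\subseteq T\cup U$ and $|V|\le m$. If it corresponds to a term of $E'$, then $V$ misses $U$ and has $m$ elements, so $V=T$. If it corresponds to a term of $E''$, then $V\subseteq U$, so $V=U$ by the choice of $r$.

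Set the variables in $T$ equal to $s$, those in $U$ equal to $t$, and the remaining variables of $g$ equal to 0. We obtain the quasi-concave function

$$g(s,t)=as^m+bt^r+(\text{terms of degree greater than }m),\qquad a,b>0. \tag{3.2}$$

Suppose $r\ge1$. Since $r\le m$, the functions $\varepsilon^{-rm}g(\varepsilon^rs,\varepsilon^mt)$ tend to $as^m+bt^r$ as $\varepsilon\to0$. After a change of units, $s^m+t^r$ is therefore quasi-concave. But it equals 1 at $(1,0)$ and at $(0,1)$, and equals $2^{-m}+2^{-r}<1$ at their midpoint.

Suppose $r=0$. Then $w_S>0$, so $S\ne\emptyset$, and $g=b+as^m$. The Lemma requires $(1+1/|S|)\,g'^2\ge gg''$ for $s>0$. As $s\to0$ the left side has order $s^{2m-2}$ and the right side has order $s^{m-2}$, so this is false.

Thus no derivative splits, and (L3) completes the proof. ∎

Theorems 2 and 3 give the classification stated in Part I. Suppose $f$ is given as a list of $N$ terms with rational coefficients. The exchange property in (L2) can be checked pair by pair. At most $n^2N$ of the matrices $W_S$ are non-zero, since $S$ must arise from a listed term by deleting at most two variables. Their inertias can be found by elimination. So quasi-concavity on the orthant is decidable in polynomial time.

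## IV. LOWER BOUNDS

We first show that Theorem 1 cannot dispense with any corner at which passing is not automatic.

**Theorem 4:** *Let $n\ge3$ and $|S|\le n-2$, and let $\mathcal U$ be any neighborhood of the corner $S$ in $[0,\infty]^n$. There is an $f\in\mathcal P$ which satisfies (1.2) at every point of the orthant outside $\mathcal U$ and is not quasi-concave.*

*Consequently, for a subset $X$ of the orthant, the following are equivalent: (i) every $f\in\mathcal P$ that passes on $X$ is quasi-concave; (ii) the closure of $X$ in $[0,\infty]^n$ contains all $2^n-n-1$ corners with $|S|\le n-2$.*

*Proof:* We construct a continuous family $f^\tau\in\mathcal P$ and a value $\tau_0$ with two properties:

1. $f^{\tau_0}$ passes at $S$ and passes strictly at every other corner.
2. $f^\tau$ fails at $S$ for values of $\tau$ arbitrarily near $\tau_0$.

This is enough. The functions in property 2 are not quasi-concave, by Theorem 1. Suppose that along a sequence of such values $\tau\to\tau_0$, each $f^\tau$ violated (1.2) at some point outside $\mathcal U$. A subsequence of these points would converge to a point $\xi$ other than the corner $S$. But $f^{\tau_0}$ passes strictly at $\xi$ by Theorem 1, which contradicts (2.2). This proves the first assertion and shows that (i) implies (ii). That (ii) implies (i) follows from (2.2) and Theorem 1.

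(a) *$S$ is not empty.* Let $k=|S|$, $m=n-k$, and $\tau_0=1+1/n$. Choose positive numbers $a_0,\dots,a_n$ such that

$$\frac{a_la_{l+2}}{a_{l+1}^2}=1\quad(l\ne k),\qquad \frac{a_ka_{k+2}}{a_{k+1}^2}=\frac{m}{(m-1)\tau_0}.$$

Define $f^\tau$ by $w_S=\tau a_k$, and $w_T=a_{|T|}$ for all other non-empty $T$. Form $M_\emptyset$ by (2.6), with $a_0$ in place of $w_\emptyset$. It is congruent to $\nabla f\nabla f^T/a_0-\nabla^2f$ at the origin. So its positive definiteness implies strict passing there.

By (2.7), $M_S$ is positive semidefinite at $\tau=\tau_0$ and is not so for $\tau>\tau_0$. Again by (2.7), $M_T$ is positive definite for every other $T$ of size $k$. If $|T|\ne k$ and $\tau=\tau_0$, every ratio $r_T(i,j)$ is $1$, $\tau_0$ or $1/\tau_0$. The off-diagonal entries of $M_T$ then have absolute value at most $1/n$, and $M_T$ is positive definite by diagonal dominance.

(b) *$S$ is empty.* Let $A$ be the symmetric matrix with zero diagonal, with $A_{1j}=\tau$ for $j\geq 2$, and with all other entries 1. For non-empty $T$ put

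$$w_T=\prod_{i<j;\ i,j\in T}\varepsilon A_{ij}.$$

At the origin the gradient is $(1,\dots,1)$ and the Hessian is $\varepsilon A$. If $\sum v_i=0$, then

$$v^TAv=(1-2\tau)v_1^2-\sum_{j\ge2}v_j^2. \tag{4.1}$$

For given $v_1$, if only $p\geq1$ of the other components may be non-zero, the least value of the last sum is $v_1^2/p$. Define $\tau_0>0$ by $1-2\tau_0=1/(n-1)$. Then $f^\tau$ passes at the origin for $\tau=\tau_0$ and fails for $\tau<\tau_0$.

Take $\tau=\tau_0$ and $T\ne\emptyset$. If $v\ne0$ vanishes on $T$, then either $v_1=0$ or we may take $p\le n-2$. In both cases (4.1) is negative. Now $M_T$ is the restriction of $J-\varepsilon A$ to the indices outside $T$, where $J$ is the matrix of ones. Since $-A$ is positive definite on the kernel of $J$ in these indices, $M_T$ is positive definite for small $\varepsilon>0$ [10]. One $\varepsilon$ serves for all $T$. ∎

The failure matters for programming. Each of these functions fails to pass at some interior point $x^0$. With prices $p=\nabla f(x^0)>0$, that point satisfies the Kuhn-Tucker conditions for the budget $p\cdot x\le p\cdot x^0$, and it is not even a local maximum.

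On the orthant, a short list of terms leaves few matrices $W_S$ to examine. Our second lower bound shows that this economy is lost when each input has a capacity. The idea of placing a hard problem in one block of the Hessian of a cubic on a box comes from the work of Ahmadi and Hall on convexity [1]. Their theorem does not cover our case, because a convex or concave multilinear function is affine.

**Theorem 5:** *Consider multilinear functions of degree at most three with non-negative rational coefficients and positive linear coefficients. Deciding whether such a function is quasi-concave on $[0,1]^n$ is coNP-complete. For degree two the problem is solvable in polynomial time.*

*Proof:* Since (2.3) is affine in $t$, such a function passes throughout the cube if it passes at the vertices. A failing vertex can be verified in polynomial time, so the problem is in coNP. In degree two the first bracket of (2.3) is $-2g_v^2/g\le0$, so only the origin need be tested.

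For hardness, take a graph with $m$ edges and an integer $1\le k\le m$. It is coNP-complete to decide whether every cut has at most $k$ edges [13].

Introduce a variable $x_i$ for each vertex, a pair $y_e,y'_e$ for each edge, and one more pair $z,z'$. Let $n\geq6$ be the total number of variables. Regard each $x_i$ as a *group* by itself, and each pair as a group. Let $\ell$ be the sum of all the variables, and $h$ the sum of all products of two variables from different groups. Put

$$q=\sum_ey_ey'_e+\kappa zz'+z\sum_{e=\{i,j\},\,i<j}(x_iy_e+x_jy'_e),\qquad f=K^2\ell+Kh+q, \tag{4.2}$$

where $\kappa=(2k+1)/8$ and $K=32n^5$.

If a direction $v$ has group sums $s_G$ and total sum $\sigma$, then $h_{vv}=\sigma^2-\sum s_G^2$. Let $L$ be the subspace on which all group sums vanish. A vector in $L$ has zero $x$-components, components $(a_e,-a_e)$ on the edge pairs, and $(b,-b)$ on the last pair. For such a vector,

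$$q_{vv}=-2|a|^2-2\kappa b^2+2b\sum_e(x_i-x_j)a_e. \tag{4.3}$$

(a) *Some cut has $c\ge k+1$ edges.* Let $x$ be the indicator of one side, and set all other variables to zero. Choose $v\in L$ with $b=1$ and $a_e=(x_i-x_j)/2$. Then $f_{vv}=c/2-2\kappa>0$.

Let $u$ be the sum of the unit vectors of two vertex variables. At this point $f_{uu}=2K$ and $f_{uv}=0$. So the Hessian is positive definite on a plane. That plane contains a non-zero tangent vector, and $f$ fails.

(b) *Every cut has at most $k$ edges.* By convexity, $\sum_e(x_i-x_j)^2\le k$ throughout the cube. Put $\rho=\sqrt{2k/(2k+1)}$, so that $\sqrt k=2\rho\sqrt\kappa$ and $1-\rho\ge1/(2n)$. Since $\kappa\ge1/4$, (4.3) gives

$$q_{vv}\le-(1-\rho)(2|a|^2+2\kappa b^2)\le-\frac{|v|^2}{8n}\qquad(v\in L). \tag{4.4}$$

On the cube the second partial derivatives of $q$ lie in $[0,n]$, so $\|\nabla^2q\|\le n^2$. The first partial derivatives of $Kh+q$ lie in $[0,2Kn]$, so its gradient has norm at most $Kn^2$. A tangent vector $v$ therefore satisfies $K^2|\sigma|\le Kn^2|v|$, whence $K\sigma^2\le|v|^2/(32n)$.

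Write $v=v'+v''$, with $v'\in L$ and $v''\perp L$. Then $\sum s_G^2\ge|v''|^2$, and

$$\begin{aligned}f_{vv}&\le\frac{|v|^2}{32n}-K|v''|^2-\frac{|v'|^2}{8n}+2n^2|v'||v''|+n^2|v''|^2\\&\le\frac{|v|^2}{32n}-\frac{|v'|^2}{16n}-(K-16n^5-n^2)|v''|^2.\end{aligned}$$

This is negative for $v\ne0$. So $f$ satisfies (1.2) throughout the cube and is quasi-concave there. ∎

## V. EXTENSIONS OF THE THEOREMS

**(1) Higher Powers of the Variables.**

Sufficiency does not require multilinearity. Let

$$G=\sum_{|\alpha|\le d}w_\alpha\,\frac{x^\alpha}{\alpha!}\,\frac{x_0^{\,d-|\alpha|}}{(d-|\alpha|)!}$$

be Lorentzian, where $x=(x_1,\dots,x_p)$. Then

$$\sum_{\alpha\ne0}(|\alpha|-1)!\,w_\alpha\,\frac{x^\alpha}{\alpha!} \tag{5.1}$$

is quasi-concave on the orthant.

To see this, replace each $x_i$, $i\geq1$, by the average of $m$ new variables, where $n=mp\ge d$. The result is Lorentzian by (L4). Next replace $d$ by $n$ in the powers of $x_0$ and in their factorials. This translates the set of exponents and retains the old quadratic matrices. Each new quadratic matrix vanishes outside the row and column of $x_0$, and so is hyperbolic. By (L2) the form is still Lorentzian.

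Now apply Theorem 2, and set the $m$ copies of each variable equal. We obtain (5.1) with $\prod_i\binom m{\alpha_i}m^{-\alpha_i}$ in place of $1/\alpha!$. Letting $m\to\infty$ proves the claim.

Necessity fails as soon as squares are admitted. The function $x_1x_2+x_1^2x_2^2$ is an increasing transform of $x_1x_2$, but its homogenized exponents violate the exchange property.

**(2) Logarithms and Negative Powers.**

Let $f\not\equiv0$ be multilinear with all coefficients non-negative. Let $\gamma\le0$, $\theta=1/(1-\gamma)$, and $b_j=\theta+j(1-\theta)$. Then *$f^\gamma/\gamma$ (or $\log f$, if $\gamma=0$) is concave on the open orthant if and only if (2.8) is Lorentzian when formed with*

$$w_\emptyset=\theta c_\emptyset,\qquad w_S=\frac{c_S}{b_1b_2\cdots b_{|S|-1}}\quad(S\neq\emptyset). \tag{5.2}$$

For the proof, let $B_\theta[F]$ be the bordered Hessian with $\theta F$ in place of its zero entry. By (2.1), the concavity in question means that $B_\theta[f]$ is hyperbolic everywhere.

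Let $F=tg+h$ as in (2.3). The $2\times2$ block belonging to the border and to $t$ has determinant $-g^2$. So $B_\theta[F]$ is hyperbolic exactly when the Schur complement of that block,

$$F_{vv}-2F_vg_v/g+\theta Fg_v^2/g^2,$$

is non-positive for all $v$. This expression is affine in $t$, with slope $g_{vv}-(2-\theta)g_v^2/g$. The slope is non-positive for all $v$ exactly when $B_{1/(2-\theta)}[g]$ is hyperbolic. Iterating $\theta\mapsto1/(2-\theta)$ gives $\theta_k=b_k/b_{k+1}$. For $|S|=k$, the matrix $B_{\theta_k}[f_S]$ at the origin is a positive multiple of $DW_SD$, where $D=\operatorname{diag}(1/b_{k+1},1,\dots,1)$.

If all coefficients are positive and all $W_S$ are hyperbolic, induction on the number of non-zero coordinates shows that all the $B_{\theta_k}[f_S]$ are hyperbolic everywhere. Sufficiency follows by approximation, as in Theorem 2.

Conversely, letting $t\to\infty$ carries hyperbolicity from $B_\theta[f]$ to each $B_{\theta_k}[f_S]$ with $f_S\not\equiv0$, and so to $W_S$. Step (c) of Theorem 3 then applies, with $g=f_S$ for every $S$. The case $r=0$ is now excluded by $g'^2\ge\theta_kgg''$.

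The case $\gamma=0$ extends the criterion of [6] to arbitrary families of terms. The weights (2.5) are the limit of (5.2) as $\gamma\to-\infty$.

## VI. ECONOMIC APPLICATIONS

**(1) Production.**

Let $f$ be a production function and $x\ge0$ a bundle of inputs. Write the marginal return to scale as

$$\frac{d}{dt}f(tx)=\alpha_1+\alpha_2t+\dots+\alpha_nt^{n-1}. \tag{6.1}$$

The next theorem is the counterpart, for interacting inputs, of the limit which Arrow and Enthoven found for independent processes.

**Theorem 6:** *If $f$ is multilinear, quasi-concave on the orthant and not affine, then the $\alpha_k$ are non-negative, no zero lies between two positive terms, and*

$$\alpha_k\alpha_{k+2}\le\alpha_{k+1}^2\qquad(1\le k\le n-2). \tag{6.2}$$

*Conversely, every sequence with these properties arises at $x=(1,\dots,1)$ from a symmetric multilinear function of $n$ variables that is quasi-concave on the orthant.*

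*Proof:* We have

$$f^\sharp(x_0,tx)=\sum_{k=1}^n\alpha_k\frac{t^k}{k!}\frac{x_0^{\,n-k}}{(n-k)!}.$$

This form in two variables is Lorentzian by Theorem 3 and (L4). For it, (L2) gives the stated properties.

For the converse put $c_S=\alpha_k\big/\big(k\binom nk\big)$ when $|S|=k\geq1$, so that $w_S=\alpha_k(n-k)!/n!$. Suppose first that all $\alpha_k>0$. At the origin the gradient is a positive multiple of $(1,\dots,1)$ and the Hessian is a positive multiple of $J-I$, so $f$ passes. At a corner with $1\le k\le n-2$ and $m=n-k$, all the ratios (2.6) equal

$$\frac{m}{m-1}\cdot\frac{\alpha_k\alpha_{k+2}}{\alpha_{k+1}^2}.$$

So $f$ passes there by (2.7), and Theorem 1 applies.

A non-zero sequence with initial or final zeros is a limit of positive sequences satisfying (6.2): continue its positive part outward with a small ratio $\varepsilon$. The zero sequence is trivial. ∎

In example (1.3) the sequence at $(1,1,1)$ is $3,6,3c$, so the function is quasi-concave exactly when $c\le4$.

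More generally, if $\alpha_1,\alpha_2>0$, Theorem 6 gives $\alpha_k\le\alpha_1(\alpha_2/\alpha_1)^{k-1}$. Therefore

$$\frac d{dt}f(tx)\le\frac{\alpha_1^2}{\alpha_1-\alpha_2t}\qquad(0\le t<\alpha_1/\alpha_2). \tag{6.3}$$

Over this range the first two derivatives at zero scale bound all later returns, however many inputs there are. Geometric sequences approach equality as $n\to\infty$, so the bound cannot be improved.

**(2) Utility.**

Theorem 2 supplies many convex preferences. Let $v(S)$ be a valuation of sets of goods with the gross substitutes property. Then $v$ is $M^\natural$-concave [12], and by [5, Theorem 3.14] the form $\sum_S e^{v(S)}x^Sx_0^{n-|S|}/(n-|S|)!$ is Lorentzian. So $\sum_{S\ne\emptyset}(|S|-1)!\,e^{v(S)}x^S$ is a quasi-concave utility function.

Finally, a multilinear quasi-concave utility need not represent the same preferences as any concave one. To show that quasi-concave programming goes beyond concave programming, Arrow and Enthoven used a function with straight, non-parallel contours. A cubic in $\mathcal P$ will serve:

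$$u=(1+x_1)(1+x_2+x_3+4x_2x_3). \tag{6.4}$$

At the corner $\{1\}$ the matrix (2.4) is $\left(\begin{smallmatrix}2&-2\\-2&2\end{smallmatrix}\right)$. The same matrix governs the origin, if we take $1+x_1$ as the variable in the Lemma. At the corners $\{2\}$ and $\{3\}$ it is $\left(\begin{smallmatrix}2&4\\4&32\end{smallmatrix}\right)$. So $u$ is quasi-concave by Theorem 1.

Yet *no strictly increasing $\phi$ makes $\phi(u)$ concave, even on the open orthant.* The obstruction is of the second-order kind studied by Kannai [14]. Suppose such a $\phi$ exists, and restrict $u$ to $x_2=x_3=y$, obtaining

$$U=(1+x_1)(1+2y+4y^2).$$

Since $U$ is affine in $x_1$, $\phi$ is concave on $(1,\infty)$. It therefore has a second-order expansion at some $c>1$, and $\phi'(c)>0$. At every interior point of the contour $U=c$, the matrix

$$C=\phi'(c)\nabla^2U+\phi''(c)\nabla U\nabla U^T$$

is negative semidefinite. By continuity the same is true at $(c-1,0)$, where

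$$\nabla U=(1,2c),\qquad \nabla^2U=\begin{pmatrix}0&2\\2&8c\end{pmatrix}.$$

For $v=(-2c,1)$ we find $v^TCv=0$ but $Cv=\phi'(c)\,(2,4c)\ne0$. This is impossible for a semidefinite matrix.
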